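\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\FI}{\mathcal I}
\newcommand{\Loss}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\logit}{logit}

\title{Optimal Fisher-consistent losses for noisy optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Noisy gradient descent produces consistent private estimators when it is run on a suitable Fisher-consistent loss with bounded gradients. The error due to privacy is then governed by the ratio of the gradient bound to the curvature of the risk. We ask how small this ratio can be. Firstly, for every exponential family we construct a convex, exactly Fisher-consistent analog of the spatial median, with no tuning parameter. In the worst case over Euclidean norms on the natural parameter, it is optimal among all losses, convex or not, and we identify the optimal value exactly. This value can be arbitrarily larger than the one attained by bounded estimating equations. Secondly, for $d\times d$ Gaussian precision matrices with spectrum in $(1,\kappa)$, $\kappa\ge 2d$, we show that the best loss is worse than the best estimating equation by a factor of order exactly $\sqrt{d\kappa}$. For convex losses, a polynomial gap remains even in the gross-error sensitivity. Finally, we show that a bounded-gradient, Fisher-consistent loss for logistic regression with a data-independent self-concordance parameter $\gamma$ must discard every observation whose covariate has norm above $\gamma$. This settles a problem raised by Avella-Medina, Bradshaw and Loh.
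\end{abstract}

\section{Introduction}

A common way to fit a model under differential privacy is to add Gaussian noise to the gradients of an empirical loss. The noise must be proportional to a bound on the gradient contributed by one observation, and log-likelihoods often have no such bound. Clipping supplies one, but it generally changes the quantity being estimated. Avella-Medina, Bradshaw and Loh \cite{ABL} proposed instead to run noisy gradient descent or a noisy Newton method on a loss from robust statistics: one that is convex, has bounded gradients, and is Fisher consistent. Their theory takes the loss as given, and they exhibit suitable losses for linear and logistic regression.

In this paper, we ask how good such a loss can be. Hampel's optimality theory \cite{HRRS} answers the corresponding question for estimating equations, which can be designed separately at each parameter value. The gradient of a loss cannot be designed in this way, because integrability ties different parameter values together. We show that this restriction has a price, and we compute it. Our contributions are the following:
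\begin{enumerate}[(a)]
\item An optimal loss: For an arbitrary exponential family, we average conditional median losses along random lines. The result is convex, Lipschitz, and exactly Fisher consistent. Its relative cost of privacy (Definition~\ref{DefCost}) is at most $\sqrt{\pi/2}\,\beta$, where $\beta$ measures how much better one component of the sufficient statistic can be predicted from the others nonlinearly than linearly. In the worst case over Euclidean norms, no loss improves on this constant. For well-conditioned log-concave families, $\beta$ is bounded independently of the dimension $p$. For independent exponential variables it is at least $\sqrt p$, although estimating equations have bounded cost.

\item Precision matrices: The gap also arises in a standard model with its standard norm. For Gaussian precision matrices with spectrum in $(1,\kappa)$, the smallest relative cost of a loss is of order $\sqrt{d\kappa}$, against a constant for estimating equations. If the loss is convex, then recalibrating the noise at each iterate does not remove the problem, since the influence function itself is polynomially large in $\kappa$.

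\item Self-concordance: The global Newton theory of \cite{ABL} requires a self-concordant loss, and Example~3 there leaves open how to construct one for binary regression with a data-independent parameter. We show that for logistic and Poisson regression, the only way is to discard all covariates beyond a threshold, which we determine exactly. For probit regression there is no such loss. For continuous responses there is no obstruction.
\end{enumerate}

\subsection{Related literature}

Optimal bounded-influence estimating equations are treated in \cite{HRRS}, and their conditionally unbiased versions for generalized linear models in \cite{KSC}. With a scalar linear predictor, such equations can be integrated to a loss, so the difficulty in (a) and (b) does not appear. The effect of clipping in these models is studied in \cite{SSTT}. For general exponential families, the closest work on privacy is \cite{ZZ}, which bounds the sensitivity by truncating the data and removes the bias with the truncated likelihood. None of these papers gives lower bounds that separate losses from estimating equations.

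Two other gaps of this kind are known. Losses can have larger asymptotic variance than estimating equations in semiparametric models for vector-valued functionals \cite{DFZ}, and \cite{FKXS} finds the convex loss of least variance in linear regression. In an exponential family there is no gap in variance, since the negative log-likelihood is convex and efficient. The gap studied here is created by the gradient bound.

Private Gaussian covariance estimation is possible with logarithmic dependence on the condition number \cite{KLSU}, or with none under approximate privacy \cite{BHS}. These algorithms do not run gradient descent on a fixed loss. It is noted in \cite{ISSP} that private first-order methods for least squares depend polynomially on the condition number. Our results show that for precision matrices, no choice of loss avoids such a dependence.

Our constructions use classical ideas. We condition as in conditional and pseudo-likelihood \cite{And,Bes}, use conditional medians as in median-unbiased estimation \cite{Pfa}, and average over directions as in sliced score matching \cite{SGSE}. The completeness step in our first lower bound is familiar from the theory of estimating equations with nuisance parameters \cite{God}. The loss in Section~\ref{SecPrecision} is a truncated, multiscale form of conditional noise-contrastive estimation \cite{CG}. To our knowledge, the optimality and impossibility statements are new.

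Generalized self-concordance is developed in \cite{Bach,ST,OB}, and it is used for private estimation with bounded covariates in \cite{ADT}. The convex proper losses for a given binary link are characterized in \cite{RW}.

\subsection{Outline}

Section~\ref{SecBackground} defines the class of losses and the criterion by which we compare them. Section~\ref{SecOptimal} constructs the optimal loss and gives examples. Section~\ref{SecPrecision} treats precision matrices, and Section~\ref{SecSC} treats self-concordance. Section~\ref{SecDiscussion} discusses limitations and open problems. The proofs are in the Appendix.

\section{Background}
\label{SecBackground}

\subsection{Notation}

We write $\|v\|_G^2=v^\top Gv$ for a positive definite matrix $G$, and $\|\cdot\|_F$ for the Frobenius norm. The letter $Z$ denotes a standard normal vector, and $U$ denotes a uniform unit vector. The symbols $c$ and $C$ denote positive absolute constants, and $c_d$ and $C_d$ may depend on $d$. Their values may change from line to line.

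\subsection{Losses for exponential families}

Let $\nu$ be a $\sigma$-finite measure on $\R^p$ that is not concentrated on an affine hyperplane, and let
\[
P_\theta(dx)=e^{\theta^\top x-A(\theta)}\nu(dx),\qquad \theta\in\Theta,
\]
where $\Theta$ is a nonempty open convex set on which $A$ is finite. The Fisher information is $\FI(\theta)=\Cov_\theta(X)$. A loss is a measurable function $\rho:\R^p\times\Theta\to\R$. Adding a function of $x$ does not affect its minimizers, so we may assume $\rho(x,\theta_*)=0$ at a fixed $\theta_*\in\Theta$. We write $\Psi=\nabla_\theta\rho$, and we write $\Loss_\theta(t)=\E_\theta[\rho(X,t)]$ for the risk.

\begin{condition}[Bounded gradients]
\label{CondLip}
There is $B<\infty$ such that $|\rho(x,\theta)-\rho(x,t)|\le B\|\theta-t\|_2$ for all $x\in\R^p$ and $\theta,t\in\Theta$.
\end{condition}

\begin{condition}[Fisher consistency]
\label{CondFC}
For every $\theta\in\Theta$, the function $\Loss_\theta$ is minimized at $\theta$.
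\end{condition}

We take $B$ to be the smallest such constant, and define the curvature
\[
\tau(\theta)=\liminf_{t\to\theta}\frac{2\{\Loss_\theta(t)-\Loss_\theta(\theta)\}}{\|t-\theta\|_2^2}.
\]
If $\Loss_\theta$ has Hessian $M(\theta)$ at $\theta$, then $\tau(\theta)=\lambda_{\min}(M(\theta))$. Losses with $\tau>0$ always exist: one may discard the data outside a large ball and use the truncated likelihood.

\subsection{The relative cost of privacy}

The noisy gradient algorithm of \cite{ABL} takes $K$ steps of the form
\begin{equation}
\label{EqnNGD}
\theta^{(k+1)}=\theta^{(k)}-\frac{\eta}{n}\sum_{i=1}^n\Psi(x_i,\theta^{(k)})+\frac{2\eta B\sqrt K}{\mu n}Z_k,
\end{equation}
and is $\mu$-Gaussian differentially private in the sense of \cite{DRS}. Even after averaging over all $K$ steps, the noise in the gradient has standard deviation $2B/(\mu n)$. To first order, this perturbation moves the minimizer by $\frac{2B}{\mu n}M(\theta)^{-1}Z$, whose standard deviation in the least favorable direction is $2B/(\tau(\theta)\mu n)$. We compare it with $e(\theta)/\sqrt n$, the asymptotic mean error of the maximum likelihood estimator, where
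\[
e(\theta)=\E\|\FI(\theta)^{-1/2}Z\|_2 .
\]
Two applications of Jensen's inequality in an eigenbasis of $\FI(\theta)$ give
\begin{equation}
\label{EqnE}
\sqrt{2/\pi}\,\sqrt{\tr\FI(\theta)^{-1}}\le e(\theta)\le\sqrt{\tr\FI(\theta)^{-1}}.
\end{equation}

\begin{definition}[Relative cost]
\label{DefCost}
The relative cost of $\rho$ at $\theta$ is $r(\rho,\theta)=B/\{\tau(\theta)e(\theta)\}$, with $r=\infty$ if $\tau(\theta)=0$. We write $r_G(\rho,\theta)$ when $\|\cdot\|_2$ is replaced by $\|\cdot\|_G$ in the definitions of $B$, $\tau$ and $e$. The minimax relative cost is
\[
\cR(G)=\inf_\rho\,\sup_{\theta\in\Theta}\,r_G(\rho,\theta),
\]
where the infimum is over all losses satisfying Conditions~\ref{CondLip} and~\ref{CondFC}.
\end{definition}

By the first-order calculation above, the privacy noise is negligible when $n\gg pr^2/\mu^2$, and it dominates when $n\ll r^2/\mu^2$. Replacing the norm by $\|\cdot\|_G$ is the same as passing to the parameter $G^{1/2}\theta$ and the sufficient statistic $G^{-1/2}X$.

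The iteration \eqref{EqnNGD} is private for any bounded estimating function $\Psi$, whether or not it is a gradient. The role of the Hessian is then played by $-\Cov_\theta(\Psi(X,\theta),X)$. The following benchmark, in the spirit of \cite{HRRS}, is proved in Appendix~\ref{AppExamples}.

\begin{proposition}
\label{PropHampel}
Suppose every linear form in $X$ has kurtosis at most $k$ under $P_\theta$. Then there is a function $\Psi(\cdot,\theta)$ with $\sup_x\|\Psi(x,\theta)\|_2\le1$, $\E_\theta\Psi(X,\theta)=0$, and
\[
-\Cov_\theta(\Psi(X,\theta),X)=\tau I,\qquad \frac1\tau=2\sqrt{k\tr\FI(\theta)^{-1}}\le\sqrt{2\pi k}\;e(\theta).
\]
\end{proposition}

Thus bounded kurtosis gives estimating equations a bounded relative cost, in every dimension and every norm $\|\cdot\|_G$.

\section{An optimal loss via conditional medians}
\label{SecOptimal}

\subsection{Construction}

For a unit vector $u$, write $X=Y_u+T_uu$, where $T_u=u^\top X$. Conditioning on $Y_u$ restricts $X$ to a line parallel to $u$. The conditional law of $T_u$ given $Y_u=y$ belongs to a one-parameter exponential family, and it depends on $\theta$ only through the natural parameter $s=u^\top\theta$. Let $F_s(\cdot\mid u,y)$ be its distribution function. For $x=y+tu$ with $y\perp u$, and for $\xi$ uniform on $[0,1]$, define
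\begin{equation}
\label{EqnPsiU}
V=(1-\xi)F_s(t{-}\mid u,y)+\xi F_s(t\mid u,y),\qquad \psi_u(x,s)=\E_\xi[\sign(1-2V)].
\end{equation}
Thus $\psi_u$ equals $1$ below the conditional median and $-1$ above it; the variable $\xi$ only serves to handle atoms. With $m_p=\E|U_1|$, the \emph{conditional median loss} is
\begin{equation}
\label{EqnLoss}
\rho^{\rm med}(x,\theta)=\frac1{m_p}\,\E_U\int_{U^\top\theta_*}^{U^\top\theta}\psi_U(x,s)\,ds.
\end{equation}
The choice of conditional laws on null sets is specified in Appendix~\ref{AppOptimal}. We write $\rho^{\rm med}_G$ for the same construction in the coordinates $(G^{1/2}\theta,G^{-1/2}X)$.

If $P_\theta=N(\Sigma\theta,\Sigma)$, then $\psi_u(x,u^\top\theta)=\sign(u^\top(\theta-\Sigma^{-1}x))$. In that case \eqref{EqnLoss} is the spatial median loss $\|\theta-\Sigma^{-1}x\|_2$, up to a function of $x$.

\subsection{Optimality analysis}

We compare two errors in predicting $T_u$ from $Y_u$:
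\[
\sigma_\theta(u)=\inf_{f\text{ affine}}\left\{\E_\theta(T_u-f(Y_u))^2\right\}^{1/2}=\frac1{\|u\|_{\FI(\theta)^{-1}}},
\qquad
\ell_\theta(u)=\inf_{f\text{ measurable}}\E_\theta|T_u-f(Y_u)|.
\]
Define
\[
\beta(\theta)=\sup_{\|u\|_2=1}\frac{\sigma_\theta(u)}{\ell_\theta(u)}\in[1,\infty].
\]
The residuals $T_u-f(Y_u)$ are exactly the functions $g(X)$ with $g(x+tu)=g(x)+t$. Hence $\beta(\theta)$ is unchanged by invertible affine transformations of $X$. The following theorem is proved in Appendix~\ref{AppOptimal}.

\begin{theorem}
\label{ThmOptimal}
Consider any exponential family as in Section~\ref{SecBackground}.
\begin{enumerate}[(i)]
\item For every $G\succ0$, the loss $\rho^{\rm med}_G$ is convex in $\theta$, satisfies Conditions~\ref{CondLip} and~\ref{CondFC}, and obeys
\[
r_G(\rho^{\rm med}_G,\theta)\le\sqrt{\pi/2}\;\beta(\theta)\qquad\text{for all }\theta\in\Theta.
\]
\item No loss has a better guarantee for all norms:
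\[
\sup_{G\succ0}\cR(G)=\sqrt{\pi/2}\;\sup_{\theta\in\Theta}\beta(\theta).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The infimum defining $\cR(G)$ includes nonconvex losses, while the value in (ii) is attained by convex ones. The price therefore comes entirely from requiring $\Psi$ to be a gradient. The reason is as follows. If the norm puts almost all of its weight on $u^\top\theta$, then a Lipschitz loss can hardly depend on the other components of $\theta$. Its derivative must be unbiased for all values of those components at once, and completeness then confines it to the information in the law of $T_u$ given $Y_u$.
\end{remark}

\subsection{Examples}

The next proposition, proved in Appendix~\ref{AppExamples}, evaluates $\beta$ in several cases.

\begin{proposition}
\label{PropExamples}
\begin{enumerate}[(i)]
\item If $\nu(dx)=e^{-\phi(x)}dx$ with $aI\preceq\nabla^2\phi\preceq bI$ and $a>0$, then $\beta(\theta)\le2\sqrt{b/a}$ for all $\theta\in\R^p$.
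\item If $\nu$ has a log-concave density, then $\beta(\theta)\le87p$ for all $\theta\in\Theta$.
\item If $p$ is even and $X$ has independent standard exponential coordinates under $P_\theta$, then $\beta(\theta)\ge\sqrt p$.
\item If $p\ge2$ and $\nu$ is concentrated on a countable set, then $\beta\equiv\infty$. The same holds for the normal family with unknown mean and variance.
\end{enumerate}
\end{proposition}

By (ii), one convex loss has bounded relative cost over the whole parameter space of any log-concave family, however the scale and shape of $\FI(\theta)$ vary. In (iii), linear forms have kurtosis at most $9$ at every parameter value. Estimating equations therefore have relative cost below $8$ in every norm, while in some norm every loss has worst-case relative cost above $\sqrt p$.

\begin{remark}
Like the median, $\rho^{\rm med}$ need not be smooth. Replacing $\sign(1-2V)$ by $1-2V$ in \eqref{EqnPsiU} gives a rank version. In the proof of Theorem~\ref{ThmOptimal}(i), this replaces $\ell_\theta(u)$ by $\frac12\E_\theta|T_u-T_u'|\ge\frac12\ell_\theta(u)$, where $T_u'$ is a conditionally independent copy given $Y_u$. The bound on the cost therefore at most doubles. In the setting of Proposition~\ref{PropExamples}(i), the derivative $\partial_s(1-2F_s)$ is continuous and is bounded by the conditional standard deviation, which is at most $a^{-1/2}$. The rank loss then has a bounded, continuous Hessian. By the uniform law of large numbers, it meets the smoothness and local strong convexity conditions of \cite[Theorem 2]{ABL} with probability tending to one.
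\end{remark}

\section{Gaussian precision matrices}
\label{SecPrecision}

An analyst facing an unfavorable norm in Theorem~\ref{ThmOptimal} could rescale the parameter before optimizing. We now study a model in which the unfavorable directions depend on the unknown parameter. Let
\[
X\sim N(0,\Lambda^{-1})\ \text{ on }\R^d,\qquad \Lambda\in\Theta_\kappa=\{\Lambda: I\prec\Lambda\prec\kappa I\}.
\]
This is an exponential family with natural parameter $\Lambda$ and sufficient statistic $S=-XX^\top/2$. We allow losses to be arbitrary functions of $x\in\R^d$. We equip symmetric matrices with the Frobenius norm and write $\cR_{d,\kappa}$ for the minimax relative cost. Here
\begin{equation}
\label{EqnGaussInfo}
\|V\|_{\FI(\Lambda)}^2=\tfrac12\tr(\Lambda^{-1}V\Lambda^{-1}V),\qquad \tr\FI(\Lambda)^{-1}=(\tr\Lambda)^2+\tr(\Lambda^2).
\end{equation}
Gaussian quadratic forms have kurtosis at most $15$, so by Proposition~\ref{PropHampel}, estimating equations achieve a relative cost below $10$ at every $\Lambda$.

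\subsection{The optimal relative cost}

Let $J=\lceil\frac12\log_2d\rceil$, $\sigma_j=2^{-j}\kappa^{-1/2}$, and $x_j=x+\sigma_jZ$. Define
\begin{equation}
\label{EqnCNCE}
\rho(x,\Lambda)=\sum_{j=0}^J\E_Z\left[\mathbf 1\left\{\max(\|x\|_2,\|x_j\|_2)\le50\sqrt d\right\}\log\left(1+e^{(x^\top\Lambda x-x_j^\top\Lambda x_j)/2}\right)\right].
\end{equation}
This loss is smooth and convex in $\Lambda$. Both theorems of this section are proved in Appendix~\ref{AppPrecision}.

\begin{theorem}
\label{ThmPrecision}
For $d\ge3$ and $\kappa\ge2d$, we have
\[
c\sqrt{d\kappa}\le\cR_{d,\kappa}\le C\sqrt{d\kappa}.
\]
The upper bound is attained by the loss \eqref{EqnCNCE}.
\end{theorem}

\subsection{Gross-error sensitivity of convex losses}

One could try to avoid Theorem~\ref{ThmPrecision} by adapting the size and shape of the noise to the current iterate. Noise that hides one observation must still be on the scale of that observation's influence on the estimate. We therefore drop Condition~\ref{CondLip} and bound the influence function directly.

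Call a differentiable loss \emph{regular} if, for every $\Lambda\in\Theta_\kappa$, the gradient $\Psi(X,\Lambda)$ has mean zero and finite variance under $P_\Lambda$, and $M(\Lambda)=-\Cov_\Lambda(\Psi(X,\Lambda),S)$ is symmetric and positive definite. This operator is the Hessian of the risk whenever one may differentiate under the integral. The information-standardized gross-error sensitivity \cite{HRRS} is
\[
\Gamma(\rho,\Lambda)=\sup_x\|M(\Lambda)^{-1}\Psi(x,\Lambda)\|_{\FI(\Lambda)}.
\]
It does not depend on a choice of norm.

\begin{theorem}
\label{ThmGES}
For $d\ge3$ and $\kappa\ge6$, every regular loss that is convex in $\Lambda$ satisfies
\[
\sup_{\Lambda\in\Theta_\kappa}\Gamma(\rho,\Lambda)\ge c_d\,\kappa^{1/14}.
\]
\end{theorem}

In contrast, Proposition~\ref{PropHampel}, applied in coordinates where $\FI(\Lambda)$ is the identity, gives estimating equations with sensitivity at most $7d$ at every $\Lambda$. No regular convex loss in the precision matrix is uniformly robust in this sense.

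\section{Self-concordant losses for regression}
\label{SecSC}

A convex $C^3$ function $f$ on $\R^p$ is \emph{$(\gamma,2)$-self-concordant} \cite{Bach,ST} if
\[
|\nabla^3f(\theta)[v,w,w]|\le\gamma\|v\|_2\;w^\top\nabla^2f(\theta)w\qquad\text{for all }\theta,v,w.
\]
Consider a regression model in which the law of $y$ given $x$ depends on $x^\top\theta$, with $\theta\in\R^p$. We seek losses with the following properties.

\begin{condition}
\label{CondSC}
For every $(x,y)$, the function $\rho(x,y,\cdot)$ is $(\gamma,2)$-self-concordant and has gradient bounded by $B$. Moreover, $\E_\theta[\Psi(x,y,\theta)\mid x]=0$ for all $x$ and $\theta$.
\end{condition}

Since a data set may consist of $n$ copies of one observation, the first requirement is necessary if $\gamma$ is not to depend on the data. The last requirement is Fisher consistency for every design distribution. We say that the loss \emph{discards} $x$ if $\Psi(x,y,\cdot)\equiv0$ for every possible response $y$. By a canonical generalized linear model, we mean that $y$ follows a one-parameter exponential family, with natural parameter space $\R$, at the parameter $x^\top\theta$. The following theorem is proved in Appendix~\ref{AppSC}.

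\begin{theorem}
\label{ThmSC}
Let $\gamma>0$.
\begin{enumerate}[(i)]
\item In a canonical generalized linear model with responses in $\{0,1,2,\dots\}$, every loss satisfying Condition~\ref{CondSC} discards all $x$ with $\|x\|_2>\gamma$.
\item Suppose $y$ is binary with $\mathbb P(y=1\mid x)=F(x^\top\theta)$, for a differentiable distribution function $F:\R\to(0,1)$. Every loss satisfying Condition~\ref{CondSC} discards all $x\ne0$ with $\|x\|_2\sup_t(\logit F)'(t)>2\gamma$.
\item In every canonical generalized linear model, there is a loss satisfying Condition~\ref{CondSC} with $B=\gamma$, whose Hessian is a multiple of $xx^\top$ of norm at most $\gamma^2/4$. For Bernoulli, binomial and Poisson responses, its conditional expected Hessian is nonzero whenever $0<\|x\|_2\le\gamma$. For responses with a Lebesgue density, this holds for all $x\ne0$.
\end{enumerate}
\end{theorem}

\begin{remark}
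Parts (i) and (iii) show that the threshold $\gamma$ is exact. In particular, the Schweppe weights that \cite{ABL} use for linear regression, which retain every observation, have no self-concordant analog for logistic regression. For the probit link, $(\logit F)'$ is unbounded, so a loss satisfying Condition~\ref{CondSC} discards every nonzero covariate.
\end{remark}

\section{Discussion}
\label{SecDiscussion}

We have compared losses with bounded estimating equations as inputs to noisy optimization. For exponential families, the worst-case cost of using a loss is given by one affine invariant of the family and is attained by an explicit convex loss. For Gaussian precision matrices, this cost is polynomial in the condition number.

Our lower bounds concern losses, not all private algorithms. They also concern the natural parameter, in which regression structure and graphical constraints are linear. We have not treated nonlinear changes of parameter, such as the location and scale parametrization used for linear regression in \cite{ABL}.

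Several questions remain. The worst case of $\beta$ over log-concave families lies between the orders $\sqrt p$ and $p$, and we do not know its exact order. We do not expect the exponent in Theorem~\ref{ThmGES} to be sharp. Finally, Theorem~\ref{ThmOptimal} determines $\sup_G\cR(G)$ but not $\cR(G)$ for a given norm. This matters for discrete families with $p\ge2$, where \eqref{EqnLoss} is uninformative but other losses are useful.

\appendix

\section{Proof of Theorem~\ref{ThmOptimal}}
\label{AppOptimal}

We will use the following expansion. If $|h|\le1$, the second derivative of $\theta\mapsto\E_\theta h(X)$ in a unit direction is at most $2\lambda_{\max}(\FI(\theta))$ in absolute value. Hence, uniformly over such $h$ and over $\theta,\theta'$ in a compact convex subset of $\Theta$,
\begin{equation}
\label{EqnTaylor}
\E_\theta h=\E_{\theta'}h+\Cov_{\theta'}\big(h,(\theta-\theta')^\top X\big)+O(\|\theta-\theta'\|_2^2).
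\end{equation}

\subsection{Main argument}

\paragraph{Part (i).} Since $\beta$ is affine invariant, we may take $G=I$. Fix a regular conditional law of $T_U$ given $(U,Y_U)$, where $X\sim P_{\theta_*}$ is independent of $U$. Define $F_s(\cdot\mid u,y)$ by tilting this law by $e^{(s-u^\top\theta_*)t}$. Outside a null set of pairs $(u,y)$, the normalizing constant is finite at $s=u^\top\theta$ for all $\theta$ in a countable dense subset of $\Theta$, and hence for all $\theta\in\Theta$ by convexity. On the null set, put $\psi_u=0$. The resulting function is jointly measurable. For almost every $u$, the function $F_{u^\top\theta}$ is a conditional distribution function of $T_u$ under every $P_\theta$.

The derivative of $F_s(t\mid u,y)$ in $s$ is the conditional covariance of $\mathbf 1\{T_u\le t\}$ and $T_u$, which is nonpositive. The same holds for $F_s(t{-}\mid u,y)$. Thus $\psi_u(x,s)$ is nondecreasing in $s$, and $\rho^{\rm med}$ is convex. Since $|\psi_u|\le1$ and $\E|U^\top v|=m_p\|v\|_2$, Condition~\ref{CondLip} holds with $B\le1$.

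Take $X\sim P_\theta$ and $s=u^\top\theta$ in \eqref{EqnPsiU}. Given $Y_u$, the variable $V$ is uniform, and $T_u$ is almost surely the conditional quantile at level $V$. Therefore
\[
\E_\theta[\psi_u(X,u^\top\theta)\mid Y_u]=0,\qquad -\E_\theta[\psi_u(X,u^\top\theta)T_u]=\E_\theta|T_u-\mathrm{med}_\theta(T_u\mid Y_u)|=\ell_\theta(u).
\]
Apply \eqref{EqnTaylor} with $\theta'=\theta+au$ and $h=\psi_u(\cdot,u^\top\theta+a)$. Together with Lemma~\ref{LemCont}, this gives
\[
\E_\theta\psi_u(X,u^\top\theta+a)=a\,\ell_{\theta+au}(u)+O(a^2)=a\,\ell_\theta(u)+O(a^2),
\]
uniformly over almost all $u$. Integrating, we obtain
\[
\Loss_\theta(\theta+v)-\Loss_\theta(\theta)=\frac1{2m_p}\E\big[\ell_\theta(U)(U^\top v)^2\big]+O(\|v\|_2^3).
\]
The convex function $\Loss_\theta$ thus has zero gradient at $\theta$, which proves Condition~\ref{CondFC}.

Suppose $\beta(\theta)<\infty$, since otherwise nothing remains to prove. For a unit vector $v$, the Cauchy--Schwarz inequality gives
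\[
m_p^2=(\E|U^\top v|)^2\le\E\big[\ell_\theta(U)(U^\top v)^2\big]\;\E\big[1/\ell_\theta(U)\big].
\]
Since $1/\ell_\theta(u)\le\beta(\theta)\|u\|_{\FI(\theta)^{-1}}$, and since $\|Z\|_2$ is independent of $Z/\|Z\|_2$,
\[
\frac1{\tau(\theta)}\le\beta(\theta)\frac{\E\|U\|_{\FI(\theta)^{-1}}}{\E|U_1|}=\beta(\theta)\frac{\E\|Z\|_{\FI(\theta)^{-1}}}{\E|Z_1|}=\sqrt{\pi/2}\;\beta(\theta)e(\theta).
\]

\paragraph{Part (ii).} The inequality $\le$ follows from (i). For the converse, suppose $\sup_G\cR(G)<R<\infty$. Fix $\theta_0\in\Theta$ and a unit vector $u$, and let $G_\varepsilon=uu^\top+\varepsilon^2(I-uu^\top)$. Choose a Fisher-consistent loss $\rho_\varepsilon$, scaled to be $1$-Lipschitz for $\|\cdot\|_{G_\varepsilon}$, whose curvature in this norm is at least $1/(Re_\varepsilon(\theta))$ on $\Theta$. Here
\[
e_\varepsilon(\theta)=\E\|\FI(\theta)^{-1/2}Z\|_{G_\varepsilon}\longrightarrow\frac{\sqrt{2/\pi}}{\sigma_\theta(u)}\qquad\text{as }\varepsilon\to0,
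\]
locally uniformly in $\theta$.

Write $\theta_{s,w}=\theta_0+su+w$, where $|s|\le\delta$, $w\perp u$, and $\|w\|_2\le\delta$. Take $\delta$ small enough that all these points lie in $\Theta$. Let $\psi_{\varepsilon,w}(x,s)=\partial_s\rho_\varepsilon(x,\theta_{s,w})$, so that $|\psi_{\varepsilon,w}|\le1$. Along a sequence $\varepsilon\to0$, the functions $\psi_{\varepsilon,0}$ converge weak-$*$ in $L^\infty(P_{\theta_0}\otimes ds)$ to some $\psi$ with $|\psi|\le1$.

For every fixed $w$, the functions $\psi_{\varepsilon,w}$ have the same limit. Indeed, the Lipschitz bound gives
\[
\left|\int_a^b\{\psi_{\varepsilon,w}(x,s)-\psi_{\varepsilon,0}(x,s)\}\,ds\right|\le2\varepsilon\|w\|_2
\]
for all $x,a,b$, and functions of the form $k(x)\mathbf 1\{a\le s\le b\}$ span a dense subspace of $L^1$.

Now apply Lemma~\ref{LemLine} to $\rho_\varepsilon$ on the line $s\mapsto\theta_{s,w}$. Integrate its conclusions over an arbitrary interval of values of $s$, and pass to the limit. For every $w$ and almost every $s$, we obtain
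\begin{equation}
\label{EqnLimit}
\E_{\theta_{s,w}}\psi(X,s)=0,\qquad -\E_{\theta_{s,w}}[\psi(X,s)T_u]\ge\frac{\sqrt{\pi/2}\;\sigma_{\theta_{s,w}}(u)}{R}.
\end{equation}
For almost every $s$, these relations hold for a countable dense set of $w$, and hence for all $w$ by continuity. Fix such an $s$ and put $\theta=\theta_{s,0}$. The first relation says that $\E_\theta[\psi(X,s)e^{w^\top Y_u}]=0$ for all $w$ in a neighborhood of zero in $u^\perp$. By uniqueness of Laplace transforms, $\E_\theta[\psi(X,s)\mid Y_u]=0$. Consequently,
\[
-\E_\theta[\psi(X,s)T_u]=-\E_\theta\big[\psi(X,s)\{T_u-\mathrm{med}_\theta(T_u\mid Y_u)\}\big]\le\ell_\theta(u).
\]
With \eqref{EqnLimit}, this gives $\sqrt{\pi/2}\,\sigma_\theta(u)\le R\,\ell_\theta(u)$. Letting $s\to0$ and using Lemma~\ref{LemCont}, we obtain the same inequality at $\theta_0$. Since $u$ and $\theta_0$ were arbitrary, $R\ge\sqrt{\pi/2}\sup_\Theta\beta$. \qed

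\subsection{Supporting lemmas}

\begin{lemma}
\label{LemLine}
Suppose $\rho$ satisfies Conditions~\ref{CondLip} and~\ref{CondFC}, and let $\tau$ be its curvature in a norm $\|\cdot\|_G$. Let $\theta_s=\theta_0+sv$ be a segment in $\Theta$, and let $\psi(x,s)=\partial_s\rho(x,\theta_s)$, set to zero where the derivative does not exist. Then for almost every $s$,
\[
\E_{\theta_s}\psi(X,s)=0,\qquad m(s):=-\Cov_{\theta_s}(\psi(X,s),v^\top X)\ge\tau(\theta_s)\|v\|_G^2.
\]
\end{lemma}

\begin{proof}
By Fubini's theorem, for almost every $s$ the derivative exists for $\nu$-almost every $x$. For such $s$, dominated convergence shows that $t\mapsto\Loss_{\theta_s}(\theta_t)$ has derivative $\E_{\theta_s}\psi(X,s)$ at $t=s$. This derivative is zero by Condition~\ref{CondFC}. Expansion \eqref{EqnTaylor} around $\theta_t$ then gives $\E_{\theta_s}\psi(X,t)=(t-s)m(t)+O((t-s)^2)$ for every $s$ and almost every $t$. Hence, at every Lebesgue point $s$ of the locally bounded function $m$,
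\[
\Loss_{\theta_s}(\theta_{s+a})-\Loss_{\theta_s}(\theta_s)=\int_0^at\,m(s+t)\,dt+O(|a|^3)=\tfrac12a^2m(s)+o(a^2).
\]
The inequality follows from the definition of $\tau$.
\end{proof}

The proof is unchanged if the loss depends on an underlying observation rather than on its sufficient statistic.

\begin{lemma}
\label{LemCont}
The function $\theta\mapsto\ell_\theta(u)$ is locally Lipschitz, uniformly in $u$.
\end{lemma}

\begin{proof}
Let $D=T_u-\mathrm{med}_\theta(T_u\mid Y_u)$. A median lies within one standard deviation of the mean, so $\E_\theta D^2\le2\lambda_{\max}(\FI(\theta))$. By the Cauchy--Schwarz inequality,
\[
\ell_{\theta'}(u)\le\E_{\theta'}|D|\le\ell_\theta(u)+\left\{2\lambda_{\max}(\FI(\theta))\,\chi^2(P_{\theta'}\,\|\,P_\theta)\right\}^{1/2}.
\]
For $\theta$ and $\theta'$ in a small ball, $\chi^2(P_{\theta'}\|P_\theta)=e^{A(2\theta'-\theta)-2A(\theta')+A(\theta)}-1=O(\|\theta-\theta'\|_2^2)$. Exchanging $\theta$ and $\theta'$ completes the proof.
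\end{proof}

\section{Proofs of Propositions~\ref{PropHampel} and~\ref{PropExamples}}
\label{AppExamples}

\subsection{Proof of Proposition~\ref{PropHampel}}

Let $W=\FI(\theta)^{-1/2}(X-\E_\theta X)$. The set of matrices
\[
\mathcal M=\{\E_\theta[h(X)W^\top]:\ \|h\|_2\le1,\ \E_\theta h(X)=0\}
\]
is convex, and it is compact by weak-$*$ compactness. For any nonzero matrix $H$, we have $\E\|HW\|_2^2=\|H\|_F^2$ and $\E\|HW\|_2^4\le k\|H\|_F^4$. H\"older's inequality gives $\E\|HW\|_2\ge\|H\|_F/\sqrt k$. Take $h=(h_0-\E h_0)/2$, where $h_0=HW/\|HW\|_2$ and $0/0=0$. This shows that the support function of $\mathcal M$ at $H$ is at least $\|H\|_F/(2\sqrt k)$. Thus $\mathcal M$ contains the Frobenius ball of radius $1/(2\sqrt k)$, and in particular the matrix $-\tau\FI(\theta)^{-1/2}$. The corresponding $h$ is the required function. The final inequality follows from \eqref{EqnE}. \qed

\subsection{Proof of Proposition~\ref{PropExamples}}

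If a real random variable $T$ has a density bounded by $L$, then $\E|T-t|\ge1/(4L)$ for all $t$. We use this fact repeatedly.

(i) The Brascamp--Lieb inequality \cite{BL} gives $\FI(\theta)\preceq a^{-1}I$, so $\sigma_\theta(u)\le a^{-1/2}$. On each line, the conditional log-density has second derivative at least $-b$, so the density at its mode is at most $\sqrt{b/(2\pi)}$. Hence $\ell_\theta(u)\ge\frac14\sqrt{2\pi/b}\ge1/(2\sqrt b)$.

(ii) By affine invariance, we may assume that $X$ has mean zero, identity covariance, and a log-concave density $f$. We use two known facts. A log-concave density on $\R$ with unit variance is bounded by $1$ \cite[Lemma 5.5]{LV}. A log-concave density on $\R^p$ satisfies $\E\log(\|f\|_\infty/f(X))\le p$ \cite{BM}.

Consider the compact convex set $\{\E[h(X)X]:|h|\le1,\ \E h=0\}$. Its support function at a unit vector $v$ is at least $\E|v^\top X-\mathrm{med}(v^\top X)|\ge1/4$. Thus every $z$ with $\|z\|_2\le1/4$ has the form $\E[(1+h)X]$. The function $\log(\|f\|_\infty/f)$ is convex and nonnegative, and $1+h\le2$, so Jensen's inequality gives $f(z)\ge e^{-2p}\|f\|_\infty$. With $\lambda=1/(2p)$, log-concavity then gives
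\[
f((1-\lambda)x+\lambda z)\ge e^{-1}f(x)\qquad\text{for all }x.
\]
Let $f_Y$ be the density of $Y_u$, and let $f^*(y)=\sup_tf(y+tu)$. Taking $z=tu$ with $|t|\le1/4$, we obtain $f_Y((1-\lambda)y)\ge\lambda f^*(y)/(2e)$. Hence $\int f^*\le(2e/\lambda)(1-\lambda)^{-(p-1)}\le8ep$. By Jensen's inequality,
\[
\ell_\theta(u)\ge\E\frac{f_Y(Y_u)}{4f^*(Y_u)}\ge\frac1{4\int f^*}\ge\frac1{32ep}.
\]
Since $\sigma_\theta(u)=1$ and $32e<87$, the claim follows.

(iii) Take $u=(1,-1,\dots,1,-1)^\top/\sqrt p$, so that $\sigma_\theta(u)=1$. Given $Y_u$, the variable $T_u$ is uniform on an interval of length $\sqrt p\,(\min_{i\text{ odd}}X_i+\min_{i\text{ even}}X_i)$. This length has mean $4/\sqrt p$, so $\ell_\theta(u)=1/\sqrt p$.

(iv) In the countable case, choose $u$ not parallel to the difference of any two atoms. For the normal family, whose sufficient statistic is $(x,x^2)$, choose $u=(0,1)^\top$. In both cases $Y_u$ determines $T_u$, so $\ell_\theta(u)=0$. \qed

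\section{Proofs for precision matrices}
\label{AppPrecision}

For a unit vector $u$ and $t\in(\kappa/2,\kappa)$, let $\Lambda_{u,t}=2I+(t-2)uu^\top$, and define
\[
m(u,t)=\tfrac12\,\E_{\Lambda_{u,t}}\Big[\partial_t\rho(X,\Lambda_{u,t})\,\big\{(u^\top X)^2-1/t\big\}\Big].
\]
This is the quantity in Lemma~\ref{LemLine} for the direction $uu^\top$. Fix a $C^1$ probability density $\varphi$ with compact support in $(\kappa/2,\kappa)$, such that $\varphi\le C/\kappa$ and $|\varphi'|\le C/\kappa^2$. Write $\overline m=\int\varphi(t)\,\E\,m(U,t)\,dt$. Both lower bounds rest on Lemma~\ref{LemRotation}, which bounds $\overline m$.

\subsection{Main argument for Theorem~\ref{ThmPrecision}}

By \eqref{EqnE} and \eqref{EqnGaussInfo}, we have $\sqrt{2/\pi}\tr\Lambda\le e(\Lambda)\le\sqrt2\tr\Lambda$.

\paragraph{Lower bound.} Suppose $r(\rho,\Lambda)\le R<\infty$ on $\Theta_\kappa$, so that $B>0$. Since $\tr\Lambda_{u,t}\le2\kappa$, Lemma~\ref{LemLine} gives
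\[
m(u,t)\ge\tau(\Lambda_{u,t})\ge\frac{B}{2\sqrt2\,\kappa R}
\]
for every $u$ and almost every $t$. Comparing with Lemma~\ref{LemRotation} yields $R\ge c\sqrt{d\kappa}$.

\paragraph{Upper bound.} Consider one summand of \eqref{EqnCNCE}, with step $\sigma\le1$ and $x'=x+\sigma Z$. Let $\omega(x,x')$ be the indicator, and let $\Delta=\log\{p_\Lambda(x')/p_\Lambda(x)\}$ be the exponent, where $p_\Lambda$ is the density of $X$. The derivative of $\Delta$ in a direction $V$ with $\|V\|_F=1$ is $-\sigma W$, where
\[
W=Z^\top Vx+\tfrac\sigma2Z^\top VZ.
\]
Since $\E|Z^\top VZ|\le\sqrt d$, we have $\E_Z[\omega|W|]\le51\sqrt d$. Summing over $j$ gives $B\le C\sqrt{d/\kappa}$.

Let $q(x,x')$ be the density of $x'$ given $x$. At the true parameter, the risk of the summand has gradient
\[
\iint q(x,x')\,\omega(x,x')\,\frac{p_\Lambda(x)p_\Lambda(x')}{p_\Lambda(x)+p_\Lambda(x')}\cdot\frac{xx^\top-x'x'^\top}2\,dx\,dx'.
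\]
The integrand is antisymmetric in $(x,x')$, so the gradient vanishes. By convexity, the loss is Fisher consistent.

To bound the curvature at $\Lambda$, let $\sigma$ be the largest $\sigma_j$ with $\sigma_j^2\tr\Lambda\le1$. It exists because $\sigma_J^2\le1/(d\kappa)$, and it satisfies $\sigma^2\ge1/\{4\max(\kappa,\tr\Lambda)\}$. All summands are convex, so keeping only this one gives
\[
\langle V,M(\Lambda)V\rangle\ge\sigma^2\,\E\left[\omega\,\frac{e^\Delta}{(1+e^\Delta)^2}\,W^2\right],
\]
where now $x\sim N(0,\Lambda^{-1})$. We have $\E\|x\|_2^2\le d$, $\E\|x'\|_2^2\le2d$, and $\E|\Delta|\le\sigma\sqrt{\tr\Lambda}+\frac12\sigma^2\tr\Lambda\le\frac32$. By Markov's inequality, the event $\mathcal E=\{\omega=1,\ |\Delta|\le1000\}$ fails with probability at most $1/324$.

The variable $W$ is a Gaussian polynomial of degree two, so hypercontractivity gives $\E W^4\le81(\E W^2)^2$ \cite[Theorem 5.10]{Jan}. By the Cauchy--Schwarz inequality,
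\[
\E[W^2\mathbf 1_{\mathcal E}]\ge\tfrac12\E W^2\ge\tfrac12\tr(V\Lambda^{-1}V)\ge\frac1{2\lambda_{\max}(\Lambda)}.
\]
Hence $\tau(\Lambda)\ge c\sigma^2/\lambda_{\max}(\Lambda)$. Since $\lambda_{\max}(\Lambda)\le\min(\kappa,\tr\Lambda)$, we conclude that
\[
r(\rho,\Lambda)\le C\sqrt{\frac d\kappa}\cdot\frac{\lambda_{\max}(\Lambda)\max(\kappa,\tr\Lambda)}{\tr\Lambda}\le C\sqrt{d\kappa}.
\]
This completes the proof. \qed

\subsection{Main argument for Theorem~\ref{ThmGES}}

Suppose $\Gamma=\sup_{\Theta_\kappa}\Gamma(\rho,\Lambda)$ is finite. Define the seminorms $N_\Lambda(V)=\sup_x|\langle V,\Psi(x,\Lambda)\rangle|$, and let $N_0=\sup_x\|\Psi(x,2I)\|_F\in(0,\infty)$.

We first show that Condition~\ref{CondLip} holds automatically. Integrating \eqref{EqnAlongLine} from Lemma~\ref{LemAlong} over the segment from $2I$ to $\Lambda$ gives
\[
|\rho(x,\Lambda)-\rho(x,2I)|\le\Gamma^2N_0\sqrt d\,\kappa\qquad\text{for all }\Lambda\in\Theta_\kappa.
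\]
The Frobenius ball of radius $\kappa/4$ around $\Lambda_c=\kappa I/2$ lies in $\Theta_\kappa$. By convexity, every $\Lambda'$ with $\|\Lambda'-\Lambda_c\|_F\le\kappa/8$ therefore satisfies $N_{\Lambda'}(V)\le16\sqrt d\,\Gamma^2N_0\|V\|_F$. For such $\Lambda'$ and any $\Lambda\in\Theta_\kappa$, a second use of \eqref{EqnAlongLine} gives $N_\Lambda(\Lambda'-\Lambda)\le16d\kappa\Gamma^4N_0$. If $\|V\|_F=\kappa/8$, we can write $V=(\Lambda_c+V-\Lambda)-(\Lambda_c-\Lambda)$, so $N_\Lambda(V)\le32d\kappa\Gamma^4N_0$. Thus
\begin{equation}
\label{EqnAutoLip}
B\le256\,d\,\Gamma^4N_0.
\end{equation}

Now let $\Lambda=\Lambda_{u,t}$, and abbreviate $M=M(\Lambda)$ and $\FI=\FI(\Lambda)$. We have $\|uu^\top\|_\FI=1/(\sqrt2\,t)$. Since $M$ is positive definite, Lemma~\ref{LemAlong} gives
\[
N_{2I}(uu^\top)\le\Gamma^2N_\Lambda(uu^\top)\le\Gamma^3\|M(uu^\top)\|_{\FI^{-1}}\le\frac{\Gamma^3}t\tr(\FI^{-1}M).
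\]
The trace is the sum of $\langle V,MV\rangle$ over an $\FI$-orthonormal basis. We take multiples of the symmetric matrix units in an eigenbasis of $\Lambda$. The element $\sqrt2\,t\,uu^\top$ contributes $2t^2m(u,t)\ge0$. Each of the other elements, of which there are fewer than $d^2$, has $\|V\|_F\le2\sqrt t$. It therefore contributes at most $B\|V\|_F\|V\|_\FI\le2B\sqrt t$. Hence
\[
N_{2I}(uu^\top)\le\Gamma^3\left\{2\kappa\,m(u,t)+3d^2B\kappa^{-1/2}\right\}.
\]
Average over $u$ and $t$, and apply Lemma~\ref{LemRotation} and \eqref{EqnAutoLip}. This gives $\E N_{2I}(UU^\top)\le C_d\Gamma^7N_0\kappa^{-1/2}$. On the other hand, $V\mapsto\E|U^\top VU|$ is a norm on symmetric matrices, so
\[
\E N_{2I}(UU^\top)\ge\sup_x\E|U^\top\Psi(x,2I)U|\ge c_dN_0.
\]
Therefore $\Gamma^7\ge c_d\sqrt\kappa$. \qed

\subsection{Supporting lemmas}

\begin{lemma}
\label{LemRotation}
Let $d\ge3$ and $\kappa\ge6$. If $\rho(x,\cdot)$ is $B$-Lipschitz on $\Theta_\kappa$ for every $x$, then $|\overline m|\le CB\kappa^{-3/2}d^{-1/2}$.
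\end{lemma}

\begin{proof}
Let $e_1,e_2$ be the first two coordinate vectors, and let $p_t$ be the density of $N(0,\Lambda_{e_1,t}^{-1})$. For a Haar orthogonal matrix $O$, put $f(x,t)=\E_O\,\rho(Ox,\Lambda_{Oe_1,t})$. This function is $B$-Lipschitz in $t$. By Fubini's theorem,
\[
\overline m=-\iint\varphi(t)\,\partial_tf(x,t)\,\partial_tp_t(x)\,dx\,dt.
\]
We split $f=(f-f_0)+f_0$, where $f_0(x,t)=f(\|x\|_2e_2,t)$.

Write $x=(x_1,\tilde x)$ with $\tilde x\ne0$. Choose an orthogonal matrix $Q$ that maps $\|x\|_2e_2$ to $x$, and maps $e_1$ to the unit vector orthogonal to $x$ that is closest to $e_1$. The angle between $e_1$ and $Qe_1$ has sine $|x_1|/\|x\|_2$. By Haar invariance, $f_0(x,t)=\E_O\,\rho(Ox,\Lambda_{OQe_1,t})$, so
\[
|f(x,t)-f_0(x,t)|\le B\|\Lambda_{e_1,t}-\Lambda_{Qe_1,t}\|_F\le\sqrt2\,B\kappa\,\frac{|x_1|}{\|\tilde x\|_2}.
\]
With $z=\sqrt t\,x_1$, direct differentiation gives $|\partial_t(\varphi\,\partial_tp_t)|\le C\kappa^{-3}(1+z^4)p_t$. Under $p_t$, the variable $z$ is standard normal and independent of $\tilde x\sim N(0,I_{d-1}/2)$. Since $d\ge3$, we have $\E\|\tilde x\|_2^{-1}\le Cd^{-1/2}$. Integrating by parts in $t$, the contribution of $f-f_0$ to $\overline m$ is therefore at most
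\[
\int_{\kappa/2}^\kappa CB\kappa^{-2}\,t^{-1/2}\,\E\big[|z|(1+z^4)\big]\,\E\|\tilde x\|_2^{-1}\,dt\le CB\kappa^{-3/2}d^{-1/2}
\]
in absolute value.

For the remaining term, fix $t$ and write $\partial_tf_0(x,t)=h(\|x\|_2^2)$, where $|h|\le B$. The density of $\|\tilde x\|_2^2$ is unimodal and bounded by $Cd^{-1/2}$, so its total variation is at most $Cd^{-1/2}$. Hence $H(a)=\E\,h(a+\|\tilde x\|_2^2)$ is Lipschitz with constant $CBd^{-1/2}$. Holding $h$ fixed, we obtain
\[
\left|\int h(\|x\|_2^2)\,\partial_tp_t(x)\,dx\right|=\left|\frac{d}{dt}\E\,H(Z_1^2/t)\right|\le CBd^{-1/2}t^{-2}.
\]
This is of smaller order, and the lemma follows.
\end{proof}

\begin{lemma}
\label{LemAlong}
Let $\rho$ be regular and convex, with $\Gamma(\rho,\Lambda)\le\Gamma$ on $\Theta_\kappa$. Then $N_\Lambda(V)\le\Gamma\|M(\Lambda)V\|_{\FI(\Lambda)^{-1}}$. Moreover, if $\Lambda,\Lambda'\in\Theta_\kappa$ and $\Lambda'-\Lambda$ is a multiple of $V$, then
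\begin{equation}
\label{EqnAlongLine}
N_\Lambda(V)\le\Gamma^2N_{\Lambda'}(V).
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from $\langle V,\Psi\rangle=\langle MV,M^{-1}\Psi\rangle$. For the second, assume $V\ne0$. Let $-a$ and $b$ be the infimum and supremum over $x$ of $\langle V,\Psi(x,\Lambda)\rangle$, so that $N_\Lambda(V)=\max(a,b)>0$. This variable has mean zero, so its variance is at most $ab$. By the Cauchy--Schwarz inequality and the definition of $M$, its variance is at least $\|MV\|_{\FI^{-1}}^2$. The first claim then gives $\max(a,b)^2\le\Gamma^2ab$, that is, $N_\Lambda(V)\le\Gamma^2\min(a,b)$.

Write $\Lambda'=\Lambda+tV$. By convexity, $\langle V,\Psi(x,\Lambda+tV)\rangle$ is nondecreasing in $t$ for every $x$. Thus $N_{\Lambda'}(V)\ge b$ if $t\ge0$, and $N_{\Lambda'}(V)\ge a$ if $t\le0$.
\end{proof}

\section{Proof of Theorem~\ref{ThmSC}}
\label{AppSC}

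\subsection{Main argument}

Fix $x\ne0$, and let $v=x/\|x\|_2$.

(i) Let $\nu_y$ be the base weights of the response, so that $\sum_y\nu_y<\infty$. Condition~\ref{CondSC} gives
\[
\sum_y\nu_ye^{yx^\top\theta}\Psi(x,y,\theta)=0\qquad\text{for all }\theta.
\]
Suppose $x$ is not discarded. Let $y_0$ be the smallest response with $\nu_{y_0}>0$ and $\Psi(x,y_0,\cdot)\not\equiv0$. Whenever $x^\top\theta\le0$, we have
\[
\|\Psi(x,y_0,\theta)\|_2\le Be^{x^\top\theta}\sum_{y>y_0}\nu_y/\nu_{y_0}.
\]
Choose $\theta$ with $\Psi(x,y_0,\theta)\ne0$, and put $a(t)=v^\top\Psi(x,y_0,\theta+tv)$. Then $a(t)=O(e^{\|x\|_2t})$ as $t\to-\infty$. By Lemma~\ref{LemSC}, $a(t)\ge a(0)e^{\gamma t}>0$ for $t\le0$. Hence $\|x\|_2\le\gamma$.

(ii) Fix $\theta$, and write $F_t=F(x^\top\theta+t\|x\|_2)$. Condition~\ref{CondSC} gives
\[
(1-F_t)\Psi(x,0,\theta+tv)+F_t\Psi(x,1,\theta+tv)=0.
\]
Since the gradients are bounded, the first tends to zero as $t\to-\infty$, and the second tends to zero as $t\to\infty$. If either vanishes on the whole line, so does the other. Otherwise, put $a(t)=v^\top\Psi(x,0,\theta+tv)$ and $b(t)=-v^\top\Psi(x,1,\theta+tv)$. Lemma~\ref{LemSC}, applied with the directions $v$ and $-v$, shows that $a,b>0$, $a'\le\gamma a$, and $-b'\le\gamma b$. Differentiating the identity $\log a-\log b=\logit F_t$ gives $\|x\|_2\sup(\logit F)'\le2\gamma$. If this inequality fails, both gradients therefore vanish at every $\theta$.

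(iii) Partition $\R$ into countably many intervals of length at most $\gamma/\|x\|_2$. If $y$ lies in a cell $D$ of positive base measure, set
\[
\rho(x,y,\theta)=\log\int_De^{y'x^\top\theta}\nu(dy')-yx^\top\theta.
\]
Set $\rho=0$ otherwise, and also when $x=0$. The gradient is $x(\E_\theta[y'\mid D]-y)$. It has conditional mean zero and norm at most $\gamma$. The Hessian is $xx^\top\Var_\theta(y'\mid D)$, which has norm at most $\gamma^2/4$. The third central moment on $D$ is at most $\gamma/\|x\|_2$ times the variance in absolute value, which gives $(\gamma,2)$-self-concordance.

The expected Hessian is nonzero as soon as one cell carries a nondegenerate law. This is automatic for a continuous response. For the three discrete families and $\|x\|_2\le\gamma$, choose the partition so that one cell contains $[0,1]$. \qed

\subsection{Supporting lemma}

\begin{lemma}
\label{LemSC}
Let $f$ be $(\gamma,2)$-self-concordant, let $\|v\|_2=1$, and suppose $\nabla f(\theta+tv)\to0$ as $t\to-\infty$. Then either $\nabla f(\theta+tv)=0$ for all $t$, or $a(t)=v^\top\nabla f(\theta+tv)$ satisfies $a>0$ and $a'\le\gamma a$ on $\R$.
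\end{lemma}

\begin{proof}
Self-concordance gives $|a''|\le\gamma a'$, so $a'(s)\ge a'(t)e^{-\gamma|t-s|}$ for all $s$ and $t$. If $a'\equiv0$, the positive semidefinite Hessian annihilates $v$ along the line. The gradient is then constant on the line, and hence zero. Otherwise $a'>0$ everywhere, and $a(t)=\int_{-\infty}^ta'(s)\,ds\ge a'(t)/\gamma$.
\end{proof}

\end{document}
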